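# Variances of Logged Sums and Maxima Determine the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRCEN tail index estimator and its modification by Markovich and Vaičiulis have asymptotic variances given by the limiting variances of logged block sums and logged block maxima. We ask what these variances say about the distribution of the data. We prove that the variances of the sample maxima determine any distribution for which they are finite, up to a shift. The variances of the logged partial sums determine a positive distribution up to scale. Moreover, regular variation of the variance of the maximum with index $2\xi<1$ characterizes the max-domain of attraction with index $\xi$. It follows that each of the two estimators has a non-degenerate limit law at its usual rate if and only if the tail is regularly varying with an index in the estimator's range. Consistency does not require regular variation.

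## 1 Introduction and main results

Let $X,X_1,X_2,\dots$ be positive i.i.d. random variables (r.v.s) with distribution function $F$. Fix $0<p\le\infty$, with $1/\infty=0$, and put
$$
T_{u,w}=\frac1p\ln\sum_{j=u}^{w}X_j^p\quad(p<\infty),\qquad T_{u,w}=\ln\max_{u\le j\le w}X_j\quad(p=\infty),\qquad T_n=T_{1,n}.
$$
Split $N$ observations into $k=[N/m^2]$ blocks, each made of $m$ sub-blocks of width $m$, and define
$$
\hat\gamma_{N,p}(m)=\frac1{k\ln m}\sum_{i=1}^k\zeta_i(m),
$$
$$
\zeta_i(m)=T_{(i-1)m^2+1,\,im^2}-\frac1m\sum_{j=1}^mT_{(i-1)m^2+(j-1)m+1,\,(i-1)m^2+jm}.
$$

For $p=2$ this is the SRCEN estimator of McElroy and Politis [12]. Markovich and Vaičiulis [10] introduced the case $p=\infty$. Suppose that $1-F$ is regularly varying with index $-1/\gamma$, written $1-F\in RV_{-1/\gamma}$, where $\gamma>1/p$. Under a second-order condition, a condition on $F$ near zero and restrictions on $m$, they showed for $p=2$ and $p=\infty$ that $N^{1/2}m^{-1}\ln (m)\,(\hat\gamma_{N,p}(m)-\gamma)$ is asymptotically normal with variance
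$$
\lim_{n\to\infty}\operatorname{Var}T_n=\frac{\pi^2}{6}\Big(\gamma^2-\frac1{p^2}\Big). \tag{1}
$$

We ask whether (1) can be read backwards. Does convergence of $\operatorname{Var}T_n$ to a positive limit force regular variation? Do the numbers $\operatorname{Var}T_n$ even determine $F$, up to scale? Both answers are yes. They follow from results on the maxima $M_n=\max\{Y_1,\dots,Y_n\}$ of i.i.d. copies of an arbitrary real r.v. $Y$.

For means, the uniqueness problem is classical. Hoeffding [6] showed that the expected order statistics determine a distribution, and Chan [3] and Konheim [9] showed that the expected maxima suffice. See [7] for a review, including versions along subsequences. These results use the fact that $\mathrm EM_n$ is linear in the quantile function. The variance is quadratic in it, and we know of no earlier uniqueness theorem for variances.

Below, primes denote the same quantities for a second distribution.

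**Theorem 1.** *Let $\Lambda\subset\mathbb N$ satisfy*
$$
\sum_{n\in\Lambda}1/n=\infty. \tag{2}
$$

*(i) If $\operatorname{Var}M_n=\operatorname{Var}M_n'<\infty$ for all $n\in\Lambda$, then $Y'\overset{d}{=}Y+b$ for some real $b$. This assertion is false for every set $\Lambda$ that violates (2).*

*(ii) If $\operatorname{Var}T_n=\operatorname{Var}T_n'<\infty$ for all $n\in\Lambda$, then $X'\overset{d}{=}cX$ for some $c>0$. In particular, $\operatorname{Var}T_n$ is a finite positive constant on $\Lambda$ if and only if $X^p$ is positive strictly stable with index in $(0,1)$ (for $p<\infty$), or $X$ is Fréchet (for $p=\infty$).*

Neither continuity of the distributions nor regularity of their tails is assumed.

Let $\eta$ be a standard exponential r.v. We write $Y\in\mathcal D_\xi$ if $Y$ is in the max-domain of attraction with index $\xi\in\mathbb R$. This means that, for some $a_n>0$ and real $b_n$,
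$$
\frac{M_n-b_n}{a_n}\overset{d}{\to}-q_\xi(\eta),\qquad q_\xi(u)=\frac{1-u^{-\xi}}{\xi},\quad q_0(u)=\ln u. \tag{3}
$$
The sequence $a_n$ then belongs to $RV_\xi$. Pickands [14] proved that if (3) holds with $\xi<1/2$ and $\mathrm EY^2<\infty$, then the first two moments in (3) converge; see also [5, Section 5.3]. Hence
$$
\operatorname{Var}M_n\sim\sigma_\xi^2a_n^2,\qquad\text{where }\ \sigma_\xi^2=\operatorname{Var}q_\xi(\eta),\quad\sigma_0^2=\pi^2/6. \tag{4}
$$
Our second result supplies the converse.

**Theorem 2.** *Suppose $\mathrm EY^2<\infty$.*

*(i) Let $\xi<1/2$. Then $Y\in\mathcal D_\xi$ if and only if $\operatorname{Var}M_n\in RV_{2\xi}$.*

*(ii) Let $\gamma>0$. Then $\mathrm P(e^Y>x)\in RV_{-1/\gamma}$ if and only if $\operatorname{Var}M_n\to\gamma^2\pi^2/6$.*

*(iii) The range of $\xi$ in (i) cannot be enlarged. One always has $\operatorname{Var}M_n=o(n)$, and there is a $Y$ with $\operatorname{Var}M_n\in RV_1$ that belongs to no max-domain of attraction.*

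For the estimators we consider any one sequence $m=m(N)$ such that
$$
m\to\infty,\qquad N/m^2\to\infty,\qquad m(N+1)/m(N)\to1. \tag{5}
$$
The rule $m=[N^{1/3}]$ of [12] is an example. The only standing assumption on $F$ is
$$
\mathrm E\ln^2(X\wedge1)<\infty, \tag{6}
$$
which follows from either of the conditions near zero used in [10].

**Theorem 3.** *Let $0<p\le\infty$, and suppose (5) and (6) hold. The following are equivalent.*

*(a) $1-F\in RV_{-1/\gamma}$ for some $\gamma\in(1/p,\infty)$.*

*(b) $\operatorname{Var}T_n\to\sigma^2$ for some $\sigma^2\in(0,\infty)$.*

*(c) For some constants $b_N$, the r.v.s $N^{1/2}m^{-1}\ln(m)\,(\hat\gamma_{N,p}(m)-b_N)$ converge in distribution to a non-degenerate limit.*

*In this case $\sigma^2=(\gamma^2-p^{-2})\pi^2/6$, and the limit in (c) is normal with variance $\sigma^2$. The choice $b_N=\mathrm E\hat\gamma_{N,p}(m)$ gives the limit $\mathcal N(0,\sigma^2)$.*

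Theorem 3 concerns fluctuations only. Centering at $\gamma$ also requires control of the bias, as in [10].

Section 2 compares the estimators and relates the theorems to other converse results. The proofs are in Section 3.

## 2 Comparison

Throughout this section we assume (5) and (6).

In [10] the variances of the two estimators are compared within Hall's class of models. By Theorem 3, no tail model is needed for this. If the SRCEN estimator satisfies (c), then so does the estimator based on maxima, and its asymptotic variance is larger by exactly $\pi^2/24$. Conversely, if the estimator based on maxima satisfies (c) with variance $\sigma^2$, then the SRCEN estimator satisfies (c) if and only if $\sigma^2>\pi^2/24$.

For Hill's estimator, Mason [11] proved that weak consistency along all intermediate sequences is equivalent to regular variation. The present estimators behave differently. Suppose only that $x^{1/\gamma}(1-F(x))$ stays between two positive constants for large $x$, where $\gamma>1/p$. The r.v. $Y$ of Lemma 3 below satisfies
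$$
\mathrm P(e^Y>x)=\mathrm E\big(1-F(x\eta^{1/p})\big)\asymp x^{-1/\gamma},
$$
since $\mathrm E\eta^{-1/(p\gamma)}<\infty$. Its function $Q$, defined in Section 3, is therefore $\gamma\ln u+O(1)$ near zero. Lemma 4 gives $\mathrm ET_n=\gamma\ln n+O(1)$ and $\operatorname{Var}T_n=O(1)$, so
$$
\mathrm E\big(\hat\gamma_{N,p}(m)-\gamma\big)^2=O(\ln^{-2}m).
$$
For example, if $\mathrm P(X=2^{\gamma j})=2^{-j}$ for $j\ge1$, the estimator is consistent, but (c) fails for every centering.

Other moment criteria for domains of attraction are known. Geluk [4] characterized the Gumbel domain through conditional moments. Bingham and Teugels [2] used the expected ratio of the sum to the maximum, and Kevei and Mason [8] used expected self-normalized power sums. The criteria in [2] and [8] each involve a single expectation and rest on Tauberian arguments. For a variance, the Tauberian step leaves a quadratic convolution equation for the quantile function. Our main task is to show that this equation has only one monotone solution, up to an additive constant. This is Lemma 1.

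## 3 Proofs

We begin with a formula for the variance and four lemmas.

For a real r.v. $Y$ with left-continuous quantile function $F_Y^{\leftarrow}$, put $Q(u)=-F_Y^{\leftarrow}(e^{-u})$, $u>0$. Then $Q$ is non-decreasing and right-continuous, and
$$
M_n\overset{d}{=}-Q(\eta/n).
$$
Let $\mathcal Q$ be the class of non-decreasing right-continuous functions on $(0,\infty)$ that are square integrable near zero. If some $\operatorname{Var}M_n$ is finite, then $Q\in\mathcal Q$. For $Q\in\mathcal Q$ define
$$
H_Q(s)=\int_0^{s/2}\big(Q(s-u)-Q(u)\big)^2\,du=\int_0^sQ(u)\big(Q(u)-Q(s-u)\big)\,du. \tag{7}
$$
The first expression shows that $H_Q$ is non-decreasing. The second shows that $H_Q(0+)=0$, and that $H_Q$ is continuous, because the convolution of two $L^2$ functions is continuous.

Put $v(t)=\operatorname{Var}Q(\eta/t)$ for real $t>0$. Writing the variance as half the mean squared difference of two independent copies, we get
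$$
v(t)=t^2\int_0^\infty e^{-ts}H_Q(s)\,ds=t\int_0^\infty e^{-ts}\,dH_Q(s). \tag{8}
$$
In particular, $v(t)/t$ is non-increasing, and it tends to zero if it is finite for some $t$.

**Lemma 1.** *If $Q_1,Q_2\in\mathcal Q$ and $H_{Q_1}=H_{Q_2}$, then $Q_1-Q_2$ is constant.*

*Proof of Lemma 1.* Put $D=Q_1-Q_2$ and $U=Q_1+Q_2$, and let $\mu$ be the Stieltjes measure of $U$ on $(0,\infty)$. Since $Q_1$ and $Q_2$ are non-decreasing,
$$
|D(y)-D(x)|\le\mu((x,y]),\qquad 0<x<y. \tag{9}
$$
So we may assume $\mu\ne0$. Define
$$
I(s)=\int_0^sD(u)\,du,\qquad G(s)=\int_{(0,s]}w\,\mu(dw)=\int_0^s\mu((x,s])\,dx.
$$
The function $G$ is finite, non-decreasing and right-continuous, and $G(0+)=0$. As $D$ is right-continuous, it suffices to show that $I$ is linear.

*Step 1: an equation for $I$.* By (7), the hypothesis reads
$$
\int_0^sD(u)\big(U(u)-U(s-u)\big)\,du=0,\qquad s>0.
$$
We have $U(u)-U(s-u)=\mu((s-u,s])-\mu((u,s])$. Both terms on the right, and $D$, are square integrable in $u$ on $(0,s)$. Fubini's theorem therefore gives
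$$
\int_{(0,s]}\big(I(s)-I(s-w)\big)\,\mu(dw)=\int_{(0,s]}I(w)\,\mu(dw), \tag{10}
$$
with both integrals absolutely convergent.

When $G(s)>0$, define $c(s)$ so that both sides of (10) equal $c(s)G(s)$. Put $I_a(u)=I(u)-au$ and
$$
P_1(s)=\max_{0\le u\le s}I_{c(s)}(u),\qquad P_2(s)=\max_{0\le u\le s}\big(-I_{c(s)}(u)\big).
$$
These quantities are non-negative. We shall prove that they vanish.

*Step 2: a first bound.* By (9), $|I(u)-uD(s)|\le G(s)$ for $0\le u\le s$. Since $\mu((x,s])$ is non-increasing in $x$, for $0<w\le s$ we also have
$$
|I(s)-I(s-w)-wD(s)|\le\int_{s-w}^s\mu((x,s])\,dx\le\frac ws\,G(s).
$$
Integrating this with respect to $\mu(dw)$ and using the left side of (10), we get $s|c(s)-D(s)|\le G(s)$. Consequently,
$$
P_1(s)\le2G(s),\qquad P_2(s)\le2G(s). \tag{11}
$$

*Step 3: a maximum principle.* Fix $r$ with $G(r)>0$. By the right side of (10), $c$ is right-continuous and of locally bounded variation on $[r,\infty)$.

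Let $r\le x<y$ and $a>\sup_{[x,y]}c$. For every $s\in[x,y]$,
$$
\int_{(0,s]}\big(I_a(s)-I_a(s-w)\big)\,\mu(dw)=(c(s)-a)G(s)<0.
$$
So no point of $[x,y]$ maximizes $I_a$ over $[0,y]$. Since $a>c(x)$, it follows that
$$
\max_{[0,y]}I_a=\max_{[0,x]}I_a\le P_1(x).
$$
Hence $P_1(y)\le P_1(x)+y(a-c(y))$. Let $a$ decrease to $\sup_{[x,y]}c$, and repeat the argument with $-I$ and $-c$. We obtain
$$
P_1(y)\le P_1(x)+y\Big(\sup_{[x,y]}c-c(y)\Big),\qquad P_2(y)\le P_2(x)+y\Big(c(y)-\inf_{[x,y]}c\Big). \tag{12}
$$

*Step 4: a monotone quantity.* By (12), $P_1$ can grow only when $c$ decreases, and $P_2$ only when $c$ increases. We use this to show that they grow at most like $G^{1/2}$.

Write $f_-$ for the left limit of a function $f$, and put $h(u)=I(u)-c_-(u)u$ for $u>r$. We have $d(cG)=I\,d\mu$, $\ d(cG)=G\,dc+c_-\,dG$ and $dG(u)=u\,\mu(du)$. Therefore
$$
u\,dc(u)=h(u)\,\frac{dG(u)}{G(u)},\qquad u>r. \tag{13}
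$$
Let $h^+$ and $h^-$ be the positive and negative parts of $h$, and set
$$
A_1(s)=P_1(r)+\int_{(r,s]}h^-\,\frac{dG}G,\qquad A_2(s)=P_2(r)+\int_{(r,s]}h^+\,\frac{dG}G.
$$
By (12) and (13), for $r\le x<y$ and $i=1,2$,
$$
P_i(y)-P_i(x)\le\frac yx\,\big(A_i(y)-A_i(x)\big).
$$
Sum over a geometric partition of $[r,s]$ and let its ratio tend to one. This gives $P_i(s)\le A_i(s)$. Since $h(u)=\lim_{x\uparrow u}I_{c(x)}(x)$, we deduce that
$$
h^+\le A_{1-},\qquad h^-\le A_{2-}.
$$

Put $R=A_1^2+A_2^2$ and $\varepsilon=1-G_-/G\in[0,1)$. The jumps of $A_1$ and $A_2$ are $\varepsilon h^-$ and $\varepsilon h^+$, so the product rule gives
$$
dR=\big(2A_{1-}h^-+2A_{2-}h^++\varepsilon h^2\big)\frac{dG}G.
$$
At each point at most one of $h^+$ and $h^-$ is non-zero. The first two terms in the bracket thus add up to at most $2A_{1-}A_{2-}\le R_-$. Also $h^2\le R_-$. Hence
$$
dR\le(1+\varepsilon)R_-\frac{dG}G\le R_-\frac{dG}{G_-}.
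$$
On the other hand, $dR=G\,d(R/G)+(R_-/G_-)\,dG$. So $R/G$ is non-increasing on $[r,\infty)$. Together with (11), this yields
$$
P_1^2(s)+P_2^2(s)\le\frac{G(s)}{G(r)}\big(P_1^2(r)+P_2^2(r)\big)\le8\,G(r)G(s),\qquad s\ge r. \tag{14}
$$

*Step 5: conclusion.* Let $s_0=\inf\{s:G(s)>0\}$ and $s>s_0$. If $G(r)\to0$ as $r\downarrow s_0$, then (14) gives $P_1(s)=P_2(s)=0$.

Otherwise $s_0>0$, and $\mu$ has an atom at $s_0$ and no mass on $(0,s_0)$. By (9), $I$ is then linear on $[0,s_0]$, and by (10) its slope there is $c(s_0)$. So $P_1(s_0)=P_2(s_0)=0$, and the first inequality in (14) with $r=s_0$ again gives $P_1(s)=P_2(s)=0$.

In both cases $I$ is linear on $[0,s]$ for every $s>s_0$. ∎

**Lemma 2.** *Let $Q_j,Q\in\mathcal Q$, where $Q$ is continuous and $Q_j(1)=Q(1)=0$. If $H_{Q_j}(s)\to H_Q(s)$ for all $s>0$, then $Q_j(u)\to Q(u)$ for all $u>0$.*

*Proof of Lemma 2.* Monotonicity and the first expression in (7) give
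$$
u\big(Q_j(2u)-Q_j(u)\big)^2\le H_{Q_j}(3u),\qquad\int_0^s\big(Q_j(s)-Q_j(u)\big)^2du\le H_{Q_j}(2s).
$$
By the first inequality, $Q_j(u)$ is bounded in $j$ for each $u$. By the second,
$$
\int_0^\delta Q_j^2(u)\,du\le2H_{Q_j}(2s)+2\delta\,Q_j^2(s),\qquad 0<\delta<s.
$$
Letting $j\to\infty$, then $\delta\to0$, and then $s\to0$, we find
$$
\lim_{\delta\to0}\limsup_{j\to\infty}\int_0^\delta Q_j^2(u)\,du=0. \tag{15}
$$

By Helly's theorem, every subsequence has a further subsequence that converges to a non-decreasing right-continuous function $Q_*$ at the continuity points of $Q_*$. By (15), Fatou's lemma and bounded convergence, $Q_*\in\mathcal Q$ and the convergence holds in every $L^2(0,s)$. Thus $H_{Q_*}=H_Q$, and Lemma 1 gives $Q_*=Q+b$. This function is continuous, so the convergence holds everywhere. Taking $u=1$ shows that $b=0$. ∎

The next lemma turns sums into maxima. It is the classical rule for the minimum of independent exponentials, also known as the Gumbel-max trick. For stable laws it gives the factorization of Shanbhag and Sreehari [16].

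**Lemma 3.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. standard exponential r.v.s, independent of $(X_j)$, and put $Y_j=\ln X_j-p^{-1}\ln\eta_j$. Then*
$$
\max_{u\le j\le w}Y_j=T_{u,w}-p^{-1}\ln\eta_{u,w}, \tag{16}
$$
*where $\eta_{u,w}$ is standard exponential and independent of $(X_j)$. In particular,*
$$
\operatorname{Var}M_n=\operatorname{Var}T_n+\frac{\pi^2}{6p^2}. \tag{17}
$$
*The law of $Y$ determines that of $X$. For $\gamma>1/p$, we have $\mathrm P(e^Y>x)\in RV_{-1/\gamma}$ if and only if $1-F\in RV_{-1/\gamma}$.*

*Proof of Lemma 3.* The case $p=\infty$ is trivial. For $p<\infty$ take
$$
\eta_{u,w}=\Big(\sum_{j=u}^wX_j^p\Big)\min_{u\le j\le w}\frac{\eta_j}{X_j^p}.
$$
Given $(X_j)$, this r.v. is standard exponential, which proves (16) and (17).

Next, $\mathrm P(e^Y\le x)=\varphi(x^{-p})$, where $\varphi(\lambda)=\mathrm Ee^{-\lambda X^p}$, and $\varphi$ determines the law of $X$. Finally, for $0<a<1$ one has $1-\varphi(1/y)\in RV_{-a}$ if and only if $\mathrm P(X^p>y)\in RV_{-a}$; see [1, Corollary 8.1.7]. Apply this with $a=1/(p\gamma)$. ∎

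**Lemma 4.** *Suppose (6) holds, and the function $Q$ of the r.v. $Y$ in Lemma 3 satisfies*
$$
\sup_{0<u\le1}\big(Q(2u)-Q(u)\big)<\infty. \tag{18}
$$
*Then $\mathrm ET_n=-Q(1/n)+O(1)$ and $\operatorname{Var}T_n=O(1)$. Under (5), along any subsequence of $N$ on which $\operatorname{Var}T_{m^2}\to\tau^2\ge0$,*
$$
\frac{N^{1/2}\ln m}{m}\big(\hat\gamma_{N,p}(m)-\mathrm E\hat\gamma_{N,p}(m)\big)\overset{d}{\to}\mathcal N(0,\tau^2). \tag{19}
$$

*Proof of Lemma 4.* By (18), $|Q(u)-Q(w)|\le C(1+|\ln(u/w)|)$ for $0<u,w\le1$. So on the event $\{\eta\le n\}$,
$$
|Q(\eta/n)-Q(1/n)|\le C(1+|\ln\eta|).
$$
By (6), $\int_1^\infty Q^2(u)e^{-u}du<\infty$. Hence
$$
\mathrm E\big[(Q(\eta/n)-Q(1/n))^2;\ \eta>n\big]\le ne^{1-n}\int_1^\infty\big(Q(u)-Q(1/n)\big)^2e^{-u}du=O(ne^{-n}\ln^2n).
$$
Thus the r.v.s $(M_n+Q(1/n))^2$ are uniformly integrable. By (16), so are $(T_n+Q(1/n))^2$. This proves the two moment bounds.

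The average over sub-blocks in $\zeta_1(m)$ has variance $m^{-1}\operatorname{Var}T_m\to0$. Therefore the r.v.s $(\zeta_1(m)-\mathrm E\zeta_1(m))^2$ are uniformly integrable, and $\operatorname{Var}\zeta_1(m)-\operatorname{Var}T_{m^2}\to0$. The $\zeta_i(m)$ are i.i.d. and $k\to\infty$, so Lindeberg's condition holds for $k^{-1/2}\sum_{i\le k}(\zeta_i(m)-\mathrm E\zeta_i(m))$. Since $k\sim N/m^2$, (19) follows. ∎

*Proof of Theorem 1.* (i) Let $n_0=\min\Lambda$. By (8), the function
$$
z\mapsto\int_0^\infty e^{-(n_0+z)s}\big(H_Q(s)-H_{Q'}(s)\big)\,ds
$$
is bounded and analytic for $\operatorname{Re}z>0$. It vanishes at $n-n_0$ for every $n\in\Lambda\setminus\{n_0\}$. By (2), these zeros violate the Blaschke condition, so the function is identically zero. Uniqueness of Laplace transforms and continuity give $H_Q=H_{Q'}$. By Lemma 1, $Q-Q'$ is constant, as claimed.

Now suppose that (2) fails. As in the proof of the Müntz–Szász theorem in [15, Theorem 15.26], we use a Blaschke product. Put
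$$
f(z)=\frac1{(1+z)^3}\prod_{n\in\Lambda}\frac{n-z}{n+z},\qquad\operatorname{Re}z\ge0.
$$
Then $f(0)=1$ and $|f(z)|\le|1+z|^{-3}$. By the Paley–Wiener theorem, $f$ is the Laplace transform of the real function
$$
g(u)=\frac1{2\pi}\int_{-\infty}^\infty e^{i\omega u}f(i\omega)\,d\omega,
$$
which vanishes for $u\le0$. Since $\omega f(i\omega)$ is integrable, $g$ is Lipschitz. So $|g(u)|\le Cu$ for $u>0$.

Put $D(u)=\int_0^ug(x)/(Cx)\,dx$. The functions $Q_\pm(u)=u\pm D(u)$ are non-decreasing, and their difference is not constant. Hence the laws of $-Q_+(\eta)$ and $-Q_-(\eta)$ are not shifts of each other. However, $\operatorname{Cov}(\eta/n,\mathbf 1\{\eta/n>x\})=xe^{-nx}$, so for $n\in\Lambda$,
$$
\operatorname{Var}Q_+(\eta/n)-\operatorname{Var}Q_-(\eta/n)=4\operatorname{Cov}\big(\eta/n,D(\eta/n)\big)=\frac4C\,f(n)=0.
$$

(ii) By (17) and part (i), the r.v.s of Lemma 3 satisfy $Y'\overset{d}{=}Y+b$. The r.v. $Y+b$ corresponds to $e^bX$, so $X'\overset{d}{=}e^bX$.

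For the last assertion, let $\gamma>1/p$. Take $\varphi(\lambda)=\exp\{-\lambda^{1/(p\gamma)}\}$ if $p<\infty$, and $F(x)=\exp\{-x^{-1/\gamma}\}$ if $p=\infty$. In both cases $Q(u)=\gamma\ln u$. By (17), $\operatorname{Var}T_n=(\gamma^2-p^{-2})\pi^2/6$ for all $n$. These values cover $(0,\infty)$, and uniqueness completes the proof. ∎

*Proof of Theorem 2.* We use Karamata's Tauberian theorem [1, Theorem 1.7.1′]. For $\rho\ge0$ and slowly varying $\ell$, it states that
$$
\int_0^\infty e^{-ts}dH_Q(s)\sim t^{-\rho}\ell(t)\ \ (t\to\infty)\iff H_Q(s)\sim\frac{s^\rho\ell(1/s)}{\Gamma(1+\rho)}\ \ (s\downarrow0). \tag{20}
$$

(i) If $Y\in\mathcal D_\xi$, then $\operatorname{Var}M_n\in RV_{2\xi}$ by (4).

Conversely, suppose $v(n)\in RV_{2\xi}$. As $v(t)/t$ is monotone, $v(t)\sim v([t])$, so $v\in RV_{2\xi}$ as a function of a real variable. By (8) and (20), $H_Q(s)\sim s\,v(1/s)/\Gamma(2-2\xi)$ as $s\downarrow0$. Put
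$$
Q_t(u)=\frac{Q(u/t)-Q(1/t)}{\sqrt{v(t)}}.
$$
For every $s>0$,
$$
H_{Q_t}(s)=\frac{t\,H_Q(s/t)}{v(t)}\to\frac{s^{1-2\xi}}{\Gamma(2-2\xi)},\qquad t\to\infty.
$$
Since $\operatorname{Var}\big(q_\xi(\eta/t)/\sigma_\xi\big)=t^{2\xi}$, formula (8) identifies this limit as $H_{q_\xi/\sigma_\xi}(s)$. Lemma 2 now gives
$$
Q_t(u)\to q_\xi(u)/\sigma_\xi,\qquad u>0. \tag{21}
$$
Substituting $u=\eta$ yields (3), with $a_n=\sqrt{v(n)}/\sigma_\xi$ and $b_n=-Q(1/n)$.

(ii) By Gnedenko's description of the Fréchet domain [5, Section 1.2], $\mathrm P(e^Y>x)\in RV_{-1/\gamma}$ if and only if $e^{M_n-b_n}\overset{d}{\to}\eta^{-\gamma}$ for some $b_n$. This is (3) with $\xi=0$ and $a_n=\gamma$. By (4), it implies $v(n)\to\gamma^2\pi^2/6$. Conversely, if $v(n)\to\gamma^2\pi^2/6$, then (21) becomes
$$
Q(u/t)-Q(1/t)\to\gamma\ln u,\qquad t\to\infty, \tag{22}
$$
and the required convergence follows.

(iii) The relation $v(n)=o(n)$ was noted after (8). For the example, let $Y=-Q(\eta)$, where $Q(u)=0$ for $u\ge1/4$ and
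$$
Q(u)=-2^j/j,\qquad4^{-j-1}\le u<4^{-j},\quad j\ge1.
$$
As $s\downarrow0$, we have $\int_0^sQ^2(u)\,du\sim c_0/\ln(1/s)$ with $c_0=\frac34\ln4$, while
$$
0\le\int_0^sQ(u)Q(s-u)\,du\le2|Q(s/2)|\int_0^{s/2}|Q(u)|\,du=O\big(\ln^{-2}(1/s)\big).
$$
By (7), (8) and (20), $v(n)\sim c_0n/\ln n\in RV_1$. For $n=4^{j+1}$, however, $M_n$ has an atom of mass at least $e^{-1}-e^{-4}$. The limits in (3) are continuous, so $Y$ belongs to no $\mathcal D_\xi$. ∎

*Proof of Theorem 3.* Let $Y$ be as in Lemma 3. Each of (a) and (b), together with (6), implies $\mathrm EY^2<\infty$. So Lemma 3 and Theorem 2(ii) show that (a) and (b) are equivalent, with the stated value of $\sigma^2$. Under (b), relation (22) holds and implies (18). Lemma 4 then gives (c), with $b_N=\mathrm E\hat\gamma_{N,p}(m)$ and limit $\mathcal N(0,\sigma^2)$.

It remains to derive (b) from (c). We first show that (c) implies (18).

Write $\kappa(Z,\lambda)=\sup_x\mathrm P(x\le Z\le x+\lambda)$. The Kolmogorov–Rogozin inequality [13, Chapter 2] states that, for i.i.d. $Z_i$ and $0<\lambda\le L$,
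$$
\kappa(Z_1+\dots+Z_k,L)\le\frac{C_0L}{\lambda\sqrt{k(1-\kappa(Z_1,\lambda))}},
$$
where $C_0$ is an absolute constant. By (c), there is $K>0$ such that $\kappa\big(\sum_{i\le k}\zeta_i(m),K\sqrt k\big)\ge1/2$ for all large $N$. Hence, for every $\lambda>0$,
$$
\limsup_{N\to\infty}\big(1-\kappa(\zeta_1(m),\lambda)\big)\le4C_0^2K^2/\lambda^2.
$$
Define $\zeta^*(m)$ in the same way as $\zeta_1(m)$, with $\max_{u\le j\le w}Y_j$ in place of $T_{u,w}$. By (16), $\zeta^*(m)-\zeta_1(m)$ is bounded in $L^2$. Therefore
$$
\lim_{\lambda\to\infty}\liminf_{N\to\infty}\kappa(\zeta^*(m),\lambda)=1. \tag{23}
$$

Let $\eta_{(1)}<\dots<\eta_{(m)}$ be the order statistics of $m$ independent standard exponentials. Then
$$
\zeta^*(m)\overset{d}{=}\frac1m\sum_{j=2}^mQ(\eta_{(j)}/m)-\Big(1-\frac1m\Big)Q(\eta_{(1)}/m). \tag{24}
$$
The event $B_m=\{3/m<\eta_{(2)}<4/m\}$ has probability tending to $\int_3^4xe^{-x}dx>0$. Condition on $\eta_{(2)},\dots,\eta_{(m)}$ within $B_m$. The conditional density of $\eta_{(1)}$ on $(0,\eta_{(2)})$ is $e^{-x}/(1-e^{-\eta_{(2)}})$, which is at least $m/5$ for large $m$.

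So the events $\{\eta_{(1)}<1/m\}$ and $\{\eta_{(1)}>2/m\}$ each have conditional probability at least $1/5$. The values that the right side of (24) takes on these two events differ by at least
$$
d_m=\tfrac12\big(Q(2/m^2)-Q(1/m^2)\big).
$$
It follows that $\kappa(\zeta^*(m),\lambda)\le1-\mathrm P(B_m)/5$ whenever $\lambda<d_m$. By (23), the sequence $d_{m(N)}$ is bounded.

By (5), every sufficiently small $u$ lies in $[m^{-2},\frac43m^{-2}]$ for some $m=m(N)$. For such $u$, we have $Q(3u/2)-Q(u)\le2d_m$. Applying this bound at $u$ and at $3u/2$ proves (18).

Lemma 4 now shows that $\operatorname{Var}T_{m^2}$ is bounded. If $\tau^2$ is one of its subsequential limits, then by (19) the limit law in (c) is a shift of $\mathcal N(0,\tau^2)$. Hence that law is normal with some variance $\sigma^2>0$, and $\operatorname{Var}T_{m(N)^2}\to\sigma^2$. By (17),
$$
v\big(m(N)^2\big)\to\sigma^2+\frac{\pi^2}{6p^2}.
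$$

Finally, for large $n$ let $N$ be the last index with $m(N)^2\le n$. Then $N\to\infty$ as $n\to\infty$. Since $v(t)/t$ is non-increasing,
$$
\frac{n}{m(N+1)^2}\,v\big(m(N+1)^2\big)\le v(n)\le\frac n{m(N)^2}\,v\big(m(N)^2\big).
$$
By (5), both bounds tend to $\sigma^2+\pi^2/(6p^2)$. Using (17) once more, we obtain (b). ∎

## References

1. Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)
2. Bingham, N.H., Teugels, J.L.: Conditions implying domains of attraction. In: Proc. Sixth Conference on Probability Theory (Braşov, 1979), 23–34 (1981)
3. Chan, L.K.: On a characterization of distributions by expected values of extreme order statistics. Amer. Math. Monthly **74**, 950–951 (1967)
4. Geluk, J.L.: On the domain of attraction of exp(−exp(−x)). Statist. Probab. Lett. **31**, 91–95 (1996)
5. de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)
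6. Hoeffding, W.: On the distribution of the expected values of the order statistics. Ann. Math. Statist. **24**, 93–100 (1953)
7. Huang, J.S.: Moment problem of order statistics: a review. Internat. Statist. Rev. **57**, 59–66 (1989)
8. Kevei, P., Mason, D.M.: On the Breiman conjecture. arXiv:1508.01533 (2015)
9. Konheim, A.G.: A note on order statistics. Amer. Math. Monthly **78**, 524 (1971)
10. Markovich, N., Vaičiulis, M.: Modification of moment-based tail index estimator: sums versus maxima. arXiv:1710.03084 (2017)
11. Mason, D.M.: Laws of large numbers for sums of extreme values. Ann. Probab. **10**, 754–764 (1982)
12. McElroy, T., Politis, D.N.: Moment-based tail index estimation. J. Statist. Plann. Inference **137**, 1389–1406 (2007)
13. Petrov, V.V.: Limit Theorems of Probability Theory. Oxford University Press (1995)
14. Pickands, J.: Moment convergence of sample extremes. Ann. Math. Statist. **39**, 881–889 (1968)
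15. Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)
16. Shanbhag, D.N., Sreehari, M.: On certain self-decomposable distributions. Z. Wahrsch. Verw. Gebiete **38**, 217–222 (1977)
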